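# Approximating Arbitrary Gaussian Distributions by Latent Tree Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a latent tree to a Gaussian distribution that need not come from one. We give a deterministic polynomial-time algorithm, *recursive splitting*, that competes with every latent tree whose hidden variables have dimension at most $k$. Its output has hidden dimension $k$ times a polylogarithmic factor. Its error, in Fisher–Rao distance or in total variation, is within a polylogarithmic factor of the best possible, up to an arbitrarily small additive term. There are no conditions on rank, depth or degree, and the condition number enters only through its logarithm. A sample-based version tolerates arbitrary contamination. We then show that maximum likelihood behaves differently. A similar guarantee holds in KL-divergence when the optimum is at most $k$ or the covariance is well conditioned. In general, however, even a small polynomial approximation factor is impossible under the planted dense subgraph hypothesis.

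**Keywords:** Graphical Models, Latent Tree Models, Model Misspecification, Approximation Algorithms

## 1 Introduction

Latent tree models are attractive because inference on them is cheap and a few hidden variables can summarize many dependencies. Data are rarely generated by such a model, so in practice a latent tree is an approximation. Without hidden nodes this causes no difficulty, since the algorithm of Chow and Liu (1968) returns the best tree for any input. With hidden nodes, Choi, Tan, Anandkumar and Willsky (2011) gave algorithms that are consistent when the input is itself a latent tree. They also proposed regularized CLGrouping for approximating arbitrary distributions, and supported it by experiments. To our knowledge, no published polynomial-time algorithm is guaranteed to come within a polylogarithmic factor of the best latent tree in a distance between joint distributions, even for scalar Gaussian variables.

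There are two obstacles. An error that is small on every pair of variables can be large for the joint distribution, so local tests are not enough. Moreover, a vector-valued hidden variable cannot be seen in full through one observed scalar, and information distances are then no longer additive.

This paper makes three contributions. First, we give an algorithm that, for *every* Gaussian distribution, comes within a polylogarithmic factor of the best latent tree of hidden dimension $k$, using polylogarithmically larger hidden variables (Theorem 6). Its running time is polynomial in both $k$ and the number of variables. Second, we show that this guarantee extends to maximum likelihood in two regimes (Theorem 8), and that it fails by a polynomial factor in general unless planted dense subgraphs can be detected (Theorem 9). Third, we learn from samples of an arbitrary distribution near a latent tree, losing only a polylogarithmic factor over the misspecification (Theorem 10).

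The algorithm works from the top down. It splits the variables into two groups whose dependence is nearly of low rank. It then recurses on the marginal of the first group and on the *conditional* distribution of the second. Both operations preserve the low-rank splits of the unknown best model, even when our split disagrees with its tree. They also divide its error between the two subproblems, so the error is paid once per level.

### 1.1 Related Work

Recursive grouping was extended to vector variables by Anandkumar et al. (2011), and to corrupted samples by Zhang and Tan (2021). These methods recover the exact tree under full-rank conditions, which require each observed variable to have dimension at least $k$. Kandiros et al. (2023) learn correctly specified latent tree Ising models in total variation. Guarantees under misspecification are known for fitting tree metrics (Ailon and Charikar, 2011) and for pairwise marginals of fully observed trees (Boix-Adserà et al., 2021). They concern entrywise errors. Roch (2006) proved that exact maximum likelihood is NP-hard for binary latent trees.

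For a *given* tree, Irving and Willsky (2001) and Frakt and Willsky (2001) build multiscale models whose hidden states are linear functions of the observations. We borrow this construction, together with the use of canonical correlations. Amsel et al. (2025) obtain near-optimal hierarchical low-rank matrix approximations, also on a given tree. For an unknown tree, the methods of Narasimhan and Bilmes (2004) and Oum and Seymour (2006) use submodular minimization and take time exponential in the width. The closest analogue of our guarantee is for graphs that have small treewidth after some edges are deleted (Bansal et al., 2017).

As a tool we need balanced cuts of small mutual information. General submodular functions admit no polylogarithmic approximation from value queries (Svitkina and Fleischer, 2011), so we include a self-contained routine for Gaussians. It uses the relaxation and region growing of Leighton and Rao (1999), rounding through a line as in Feige et al. (2008), and integration over signal-to-noise ratios as in Guo et al. (2005).

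### 1.2 Paper Organization

Section 2 defines the models and distances. Section 3 shows how to measure and find good splits. Section 4 presents the algorithm, Section 5 treats maximum likelihood, and Section 6 treats samples. We conclude in Section 7. All proofs are in the Appendix.

## 2 Latent Tree Graphical Models

### 2.1 Mathematical Notation

Let $V=\{1,\dots,m\}$, $m\ge2$, be the set of observed nodes. The input is $p=\mathcal N(0,\Sigma)$, scaled so that $I\preceq\Sigma\preceq\kappa I$, together with an integer $1\le k\le m$ and an accuracy $0<\varepsilon\le1$. Put

$$\Lambda:=\lceil\log_2(4m\kappa/\varepsilon)\rceil .$$

For a covariance matrix $K$, we write $K_A$ and $K_{AB}$ for its blocks, and $K_{B|A}=K_B-K_{BA}K_A^{-1}K_{AB}$. Principal blocks and conditional covariances of $\Sigma$ again have spectrum in $[1,\kappa]$. A *split* $(A,B)$ of a set $S$ is a partition into two parts. It is *$c$-balanced* if both parts have at least $c|S|$ elements.

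The letter $C$ denotes absolute constants. Polynomial time means polynomial in the bit length of the rational input. Matrix factorizations occur only in fitting parameters, where we treat them as exact.

### 2.2 Latent Trees of Bounded Width

A *latent tree model of width $k$* is a tree whose nodes include $V$, with jointly Gaussian zero-mean variables $X_v$ at its nodes. Observed variables are scalars. Hidden variables are vectors of dimension at most $k$, and may be deterministic functions of other variables. For each node $v$, the branches obtained by deleting $v$ are independent given $X_v$.

Let $\mathcal L_k$ be the set of nonsingular distributions of $X_V$ that arise in this way. The class $\mathcal L_1$ contains the Gaussian models of Choi et al. (2011), including those with observed internal nodes. The class $\mathcal L_k$ contains all $k$-factor models and all marginals of Gaussian graphical models of treewidth less than $k$.

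### 2.3 Distances Between Models

We identify a zero-mean Gaussian with its covariance. If $\lambda_i$ are the eigenvalues of $Q^{-1}K$, define

$$\delta(K,Q)^2:=\sum_i\log^2\lambda_i,\qquad \delta_\infty(K,Q):=\max_i|\log\lambda_i|,\qquad D(K\|Q):=\frac12\sum_i(\lambda_i-1-\log\lambda_i).$$

Here $D$ is the KL-divergence, and $\delta$ is the Fisher–Rao distance up to a factor $\sqrt2$. We use the following standard facts (Bhatia, 2007, Chapter 6). Both $\delta$ and $\delta_\infty$ are metrics, invariant under invertible linear maps of the variables. The metric $\delta$ is the geodesic distance for the speed $\|K^{-1/2}\dot KK^{-1/2}\|_F$, and $\|\log K-\log Q\|_F\le\delta(K,Q)$.

The total variation distance lies between $1/100$ and $3/2$ times $\min\{1,(\sum_i(\lambda_i-1)^2)^{1/2}\}$ (Devroye et al., 2018, Theorem 1.1). Consequently,

$$C^{-1}\min\{1,\delta\}\le \mathrm{TV}\le C\min\{1,\delta\}.\tag{1}$$

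## 3 Defects and Splits

### 3.1 Definition of the Defect

Let $(A,B)$ be a split for a covariance $K$ with spectrum in $[1,\kappa]$. Let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations between $X_A$ and $X_B$, padded with zeros. Put $\theta_j=\operatorname{artanh}\rho_j$ and $\sigma_j=\sinh\theta_j$. The $\sigma_j$ are the singular values of the normalized regression matrix

$$\Psi=K_{B|A}^{-1/2}\,G\,K_A^{1/2},\qquad G=K_{BA}K_A^{-1}.\tag{2}$$

The numbers $1+\sigma_j^2$, $j\le|A|$, are the eigenvalues of $K_AK_{A|B}^{-1}$. Hence

$$I(X_A;X_B)=\frac12\sum_j\log(1+\sigma_j^2),\qquad 1+\sigma_j^2\le\kappa.\tag{3}$$

**Definition 1 (Defect).** *The defect $e(K)$ is the minimum of $\sum_{j>k}\log(1+\sigma_j^2)$ over all $\frac13$-balanced splits. A single variable has defect zero.*

Given an ordered partition of $V$ and one of its parts $S$, let $\Sigma^S$ be the covariance of $X_S$ conditioned on all earlier parts.

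**Proposition 2 (Additivity of Defects).** *For every ordered partition of $V$ and every $q\in\mathcal L_k$,*

$$\sum_S e(\Sigma^S)\le\min\{\delta(p,q)^2,\;2D(p\|q)\}.$$

The partition need not be related to the tree of $q$. Conditioning matters here. If the parts are noisy copies of each other, the same error of $q$ appears in all of their marginals.

### 3.2 Finding a Split

We replace the defect by the smooth count of large singular values

$$\phi_t(A):=\sum_j\log(1+t\sigma_j^2),\qquad t\ge2.$$

This is itself a mutual information, once each variable is paired with a noisy coordinate of the score $K^{-1}X$.

**Lemma 3 (Doubling).** *Let $(X,Y)$ have covariance*

$$\begin{pmatrix}K&I\\ I&\frac{t}{t-1}K^{-1}\end{pmatrix}.$$

*This matrix is positive definite with condition number at most $9\kappa^2t$, and $I(X_A,Y_A;X_B,Y_B)=\phi_t(A)$ for every split.*

**Lemma 4 (Balanced Information Cuts).** *Consider a Gaussian vector made of $s\ge2$ pairs of coordinates, whose covariance has condition number at most $\kappa'$. Let $f^*$ be the least mutual information across a $\frac13$-balanced split of the pairs. In deterministic polynomial time one can find a $\frac16$-balanced split with mutual information at most $C\log^2(2s)\log(2s\kappa')\,(f^*+1)$.*

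Set $b=k\Lambda^2$, $\alpha=C_0\Lambda^3$ and $r=3\alpha b$, where $C_0$ is a sufficiently large absolute integer. The procedure $\mathsf{FindSplit}(K)$ is as follows.

1. For each power of two $t\in[2,bm/\varepsilon^2]$, apply Lemma 4 to the vector of Lemma 3, obtaining a split $(A_t,B_t)$.
2. Call $t$ *accepted* if $\phi_t(A_t)\le r\log2$. This compares a rational determinant with $2^r$.
3. Return the split for the largest accepted $t$, or for $t=2$ if none is accepted.

**Lemma 5 (Properties of FindSplit).** *Let $d=e(K)+\varepsilon^2/m$. The returned split is $\frac16$-balanced and satisfies:*

*(i) $\sum_{j>r}\log(1+\sigma_j^2)\le6\alpha d$.*

*(ii) If $d\le b/2$, then $\sum_{j>r}\sigma_j^2\le6\alpha d$ and $\sigma_{r+1}^2\le2d/b$.*

## 4 Recursive Splitting Algorithm Given the Covariance

Recursive splitting (RS) refines an ordered partition of $V$ in rounds.

1. Start with the single part $V$.
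2. In round $\ell$, replace each part $S$ with $|S|\ge2$ by the consecutive parts $(A,B)=\mathsf{FindSplit}(\Sigma^S)$.
3. For each such split, truncate $\Psi$ in (2) to its $r$ largest singular values, and let $\widehat G_S$ be the corresponding regression matrix. Let $E_\ell$ be the identity matrix with each $\widehat G_S$ inserted in its block $(B,A)$.
4. Stop when all parts are singletons, after $h\le\log_{6/5}m\le4\Lambda$ rounds. Let $\Delta$ be the diagonal matrix of the variances $\Sigma^{\{i\}}$. Output $\widehat q=\mathcal N(0,\widehat Q)$, where
$$\widehat Q=(E_1\cdots E_h)\,\Delta\,(E_1\cdots E_h)^{\mathsf T}.$$

The output tree is the tree of splits. Its hidden variables are constructed in Appendix A.5.

**Theorem 6 (Approximation Guarantee and Computational Complexity of RS).** *RS runs in deterministic polynomial time and returns a latent tree model $\widehat q$ of width at most $Ck\Lambda^6$. For every $q\in\mathcal L_k$,*

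$$\delta(p,\widehat q)\le C\Lambda^3\big(\delta(p,q)+\varepsilon\big),\qquad \mathrm{TV}(p,\widehat q)\le C\Lambda^3\big(\mathrm{TV}(p,q)+\varepsilon\big).$$

The first bound remains informative when $p$ is far from every latent tree and total variation has saturated. Some increase in width is to be expected, even without misspecification.

**Proposition 7 (Necessity of a Larger Width).** *Suppose that a polynomial-time algorithm, given $k$ and $p\in\mathcal L_k$ with $\kappa\le3$, returns a model $\widehat q$ of width $O(k)$ with $\delta(p,\widehat q)\le m^{-20}$. Then treewidth has a randomized polynomial-time constant-factor approximation.*

Approximating treewidth within any constant is NP-hard under the small set expansion hypothesis (Wu et al., 2014).

## 5 Maximum Likelihood Approximation

For any data with second-moment matrix $\Sigma$, Gaussian or not, the average log-likelihood of a zero-mean Gaussian $q$ is a constant minus $D(p\|q)$. Maximum likelihood therefore corresponds to

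$$D_k:=\inf_{q\in\mathcal L_k}D(p\|q).$$

**Theorem 8 (Guarantees in KL-Divergence).**

*(i) If $D_k\le k$, then $D(p\|\widehat q)\le C\Lambda^5(D_k+\varepsilon^2)$.*

*(ii) For any value of $D_k$, one can compute in polynomial time a model $\widetilde q$ on the same tree, of width at most $Ck\Lambda^6$, with $D(p\|\widetilde q)\le C\kappa^2\Lambda^4(D_k+\varepsilon^2)$.*

We next show that the polynomial dependence on $\kappa$ cannot be removed. On $\nu$ vertices, let $k=\lceil\nu^{1/5}\rceil$. A *patch* is obtained by choosing $k$ vertices uniformly and joining each pair of them independently with probability $k^{-2/3}$. We use the following case of the planted dense subgraph hypothesis.

**(PDS)** No randomized polynomial-time test distinguishes, with error probability $o(1)$, the random graph $G(\nu,\nu^{-1/2})$ from its union with an independent patch.

The patch has log-density $1/3$ and the host graph has log-density $1/2$. This is in the conjecturally hard regime of Bhaskara et al. (2010), for which Dhawan et al. (2023) give low-degree evidence.

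**Theorem 9 (Hardness of Maximum Likelihood).** *Assume (PDS). No randomized polynomial-time algorithm, given $\Sigma$ and $k$, returns with probability at least $2/3$ a latent tree model $q'$ of width at most $m^{1/100}k$ with*

$$D(p\|q')\le m^{1/100}(D_k+1).$$

*This holds even when $\kappa\le m$.*

The two criteria differ in how they treat underestimated variance. Underestimating one direction by a factor $\lambda$ costs $\log^2\lambda$ in $\delta^2$, but about $\lambda/2$ in KL-divergence. A good likelihood fit must therefore cover the strong factors of $p$ by small groups, and finding those groups is the hard step.

## 6 Sample-Based Algorithms

Since Theorem 6 accepts any covariance, RS can be applied to an estimate. We use the following result of Diakonikolas et al. (2016, 2017). Given $\eta$ and $\widetilde O(m^2/\eta^2)$ samples from a distribution within total variation $\eta$ of $\mathcal N(0,Q)$, a polynomial-time algorithm returns, with probability at least $9/10$, a matrix $\widehat\Sigma$ with

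$$\|Q^{-1/2}\widehat\Sigma Q^{-1/2}-I\|_F=O(\eta\log(1/\eta)).\tag{4}$$

**Theorem 10 (Sample Complexity of RS).** *Each statement holds with probability at least $9/10$.*

*(i) For any Gaussian $p$, RS applied to the empirical covariance of $Cm^2/\varepsilon^2$ samples satisfies the bounds of Theorem 6.*

*(ii) Let $P$ be any distribution on $\mathbb R^m$ within total variation $\eta$ of some $q\in\mathcal L_k$ with condition number at most $\kappa$. Given $\eta$ and $\widetilde O(m^2/\eta^2)$ samples, one can find in polynomial time a model $\widehat q$ of width at most $Ck\Lambda^6$ with $\mathrm{TV}(P,\widehat q)\le C\Lambda^4\eta$, where $\Lambda$ is evaluated at $\varepsilon=\eta$.*

## 7 Conclusion

The best Gaussian latent tree can be approximated in polynomial time, with polylogarithmic losses in width and in Fisher–Rao or total variation distance. Under (PDS), the same is false for maximum likelihood. The results are theoretical, and we have not optimized the exponents. For $k=1$ the output still has vector hidden variables. We do not know whether they can be kept scalar. Theorem 9 uses growing $k$, and so it leaves open the approximability of maximum likelihood for fixed $k$. Discrete models also remain open.

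## Appendix A. Proofs

### A.1 Proof of Proposition 2: Additivity of Defects

Let $Q$ be the covariance of $q$, and define $Q^S$ in the same way as $\Sigma^S$.

*Step 1: each $Q^S$ with $|S|\ge2$ has a $\frac13$-balanced split of rank at most $k$.* Choose a node $v$ of the tree of $q$ such that each branch at $v$ contains at most half of $S$. Treat the branches and $\{v\}$ as pieces. They can be grouped into two classes, each containing at least a third of $S$. Indeed, either one piece already contains a third, or we add pieces until a third is reached.

The classes are independent given $X_v$. They remain so after we also condition on the earlier parts, since each conditioned variable lies in one piece. By the law of total covariance, their cross-covariance in $Q^S$ has rank at most $\dim X_v\le k$.

*Step 2: distance from a low-rank split.* Let $K,K'$ be positive definite with $\operatorname{rank}K'_{AB}\le k$, and let $\sigma_j,\theta_j$ refer to $K$. We claim that

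$$\delta(K,K')^2\ge\sum_{j>k}\log(1+\sigma_j^2),\tag{5}$$

$$D(K\|K')\ge D(K_A\|K'_A)+\frac12\sum_{j>k}\log(1+\sigma_j^2).\tag{6}$$

Let $\mu(K_1,K_2)$ be the sorted vector of logarithms of the eigenvalues of $K_1^{-1}K_2$. In Euclidean norm, it is 1-Lipschitz in each argument with respect to $\delta$. To see this, reduce the other argument to $I$, and combine the Hoffman–Wielandt inequality with the bound on matrix logarithms in Section 2.3.

Let $\Gamma=\operatorname{diag}(I_A,-I_B)$. In canonical coordinates, $K$ is a direct sum of ones and of blocks $\left(\begin{smallmatrix}1&\rho_j\\ \rho_j&1\end{smallmatrix}\right)$. Thus $\mu(K,\Gamma K\Gamma)$ consists of zeros and the numbers $\pm2\theta_j$. The corresponding vector for $K'$ has at most $k$ entries of each sign, and lies within distance $2\delta(K,K')$. Hence $8\sum_{j>k}\theta_j^2\le4\delta(K,K')^2$. Since $\log(1+\sigma_j^2)=2\log\cosh\theta_j\le\theta_j^2$, this proves (5).

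Under $K'$, the law of $X_B$ given $X_A$ depends only on a linear function $Z$ of $X_A$ of dimension at most $k$. The chain rule gives

$$D(K\|K')-D(K_A\|K'_A)\ge I(X_A;X_B)-I(Z;X_B),$$

with mutual informations computed under $K$. By interlacing of singular values, $I(Z;X_B)\le\frac12\sum_{j\le k}\log(1+\sigma_j^2)$. This proves (6).

*Step 3: chain rules.* For any positive definite $K,K'$,

$$\delta(K,K')^2\ge\delta(K_A,K'_A)^2+\delta(K_{B|A},K'_{B|A})^2.\tag{7}$$

Write $K=E\operatorname{diag}(K_A,K_{B|A})E^{\mathsf T}$ with $E=\left(\begin{smallmatrix}I&0\\G&I\end{smallmatrix}\right)$. Along a smooth curve,

$$E^{-1}\dot KE^{-\mathsf T}=\begin{pmatrix}\dot K_A&K_A\dot G^{\mathsf T}\\ \dot GK_A&\dot K_{B|A}\end{pmatrix}.$$

The map $K\mapsto\operatorname{diag}(K_A,K_{B|A})$ discards the off-diagonal contribution to the speed, so it does not increase lengths. This proves (7). The same inequality holds with $D$ in place of $\delta^2$, by dropping the conditional-mean term from the chain rule.

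Iterating gives $\sum_S\delta(\Sigma^S,Q^S)^2\le\delta(p,q)^2$ and $\sum_SD(\Sigma^S\|Q^S)\le D(p\|q)$. Now apply Steps 1 and 2 to each part. ∎

### A.2 Proof of Lemma 3: Doubling

In an eigenbasis of $K$, the matrix splits into $2\times2$ blocks with determinant $1/(t-1)$ and positive trace at most $3\kappa$. Its spectrum therefore lies in $[1/(3\kappa t),3\kappa]$.

Since $(K^{-1})_A=K_{A|B}^{-1}$, the covariance of $(X_A,Y_A)$ has determinant

$$\det\Big(\tfrac{t}{t-1}K_AK_{A|B}^{-1}-I\Big)=(t-1)^{-|A|}\prod_j(1+t\sigma_j^2).$$

The same formula holds for $B$, and the full determinant is $(t-1)^{-|A|-|B|}$. The determinant formula for mutual information gives the claim. ∎

### A.3 Proof of Lemma 4: Balanced Information Cuts

Let $K$ be the covariance, of size $N=2s$, scaled to have spectrum in $[1,\kappa']$. For a set $A$ of coordinates, put $f(A)=I(X_A;X_{A^c})$. For symmetric weights $\omega$, put $\omega(A)=\sum_{i\in A,j\notin A}\omega_{ij}$.

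We first show that, for any ordering of the coordinates, one can compute rational weights $\omega\ge0$ such that

$$\omega(A)\le\beta f(A)\ \text{ for all }A,\qquad \omega(A)\ge f(A)-1\ \text{ for all prefixes }A,\tag{8}$$

where $\beta=O(\log N\log(N\kappa'))$ is an integer. Number the coordinates in the given order.

*Step 1: noisy observations.* For $u\in\mathbb R^N$, let $U=\operatorname{diag}(e^{u_i/2})$. Then $R(u)=(I+UKU)^{-1}$ is the precision matrix of $Y=UX+\xi$, where $\xi$ is independent standard Gaussian noise. With $W=\operatorname{diag}(\dot u)$, differentiation gives

$$\dot R=-\tfrac12\big[RW(I-R)+(I-R)WR\big].\tag{9}$$

In particular, $\partial R_{ii}/\partial u_j=R_{ij}^2$ for $j\ne i$.

The covariance of $(X_i,X_j)$ given the other coordinates of $Y$ has spectrum in $[1,\kappa']$. Inverting the corresponding conditional covariance of $(Y_i,Y_j)$ gives

$$|R_{ij}|\le\frac{\kappa' e^{(u_i+u_j)/2}}{(1+e^{u_i})(1+e^{u_j})}\le\kappa'e^{-(|u_i|+|u_j|)/2}.\tag{10}$$

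*Step 2: an inequality for all cuts.* For every $u$ and every split $(A,B)$,

$$\int_{\mathbb R}\|R(u+c\mathbf 1)_{AB}\|_F^2\,dc\le f(A).\tag{11}$$

Put $M=UKU$ and $F=(zI+M)^{-1}$. With $z=e^{-c}$, the left side equals $\int_0^\infty z\|F_{AB}\|_F^2\,dz$. The function

$$\psi(z)=\log\det(zI+M_A)+\log\det(zI+M_B)-\log\det(zI+M)$$

has $\psi(0)=2f(A)$ and $\psi(\infty)=0$. Block inversion and $F\preceq I/z$ give

$$-\psi'(z)=\operatorname{tr}(F_{AB}F_B^{-1}F_{BA})+\operatorname{tr}(F_{BA}F_A^{-1}F_{AB})\ge2z\|F_{AB}\|_F^2.$$

Integration proves (11).

*Step 3: an identity for prefixes.* Restrict $u$ to the plane $u_l=c+yl$, where $(c,y)\in\mathbb R^2$. For $i\ne j$ define

$$\Omega_{ij}=\frac{|j-i|}{2}\iint R_{ij}^2\,dc\,dy=\frac12\iint R_{ij}^2\,du_i\,du_j.$$

These integrals are finite by (10). Fix $i$, hold $u_i=a$ fixed, and vary $y$. Then

$$\frac{dR_{ii}}{dy}=\sum_{j\ne i}(j-i)R_{ij}^2,\qquad R_{ii}=\frac1{1+e^a\operatorname{Var}(X_i\mid Y_l,\ l\ne i)}.$$

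As $y\to+\infty$, the conditional variance tends to $v_i^+=\operatorname{Var}(X_i\mid X_{>i})$. As $y\to-\infty$, it tends to $v_i^-=\operatorname{Var}(X_i\mid X_{<i})$. Integrating over $y$ and then $a$ gives

$$2\sum_{j>i}\Omega_{ij}-2\sum_{j<i}\Omega_{ij}=\int_{\mathbb R}\Big(\frac1{1+e^av_i^+}-\frac1{1+e^av_i^-}\Big)da=\log\frac{v_i^-}{v_i^+}.$$

Sum over $i$ in a prefix $A$. Pairs inside $A$ cancel, and the right side becomes $\log\det K_A-\log\det K_{A|A^c}$. Thus $\Omega(A)=f(A)$.

*Step 4: truncation.* Let $\zeta=2\log(2N\kappa')$, and define $\Omega'_{ij}$ by restricting the integral to $|u_i|,|u_j|\le\zeta$. By (10),

$$0\le\Omega_{ij}-\Omega'_{ij}\le4\kappa'^2e^{-\zeta}=N^{-2}.$$

In this region, $|y|\le2\zeta$ and $|j-i|\le\min\{N,2\zeta/|y|\}$. Applying (11) for each $y$ gives

$$\Omega'(A)\le f(A)\int_0^{2\zeta}\min\{N,2\zeta/y\}\,dy=2\zeta(1+\log N)f(A).$$

By (9), $\|\dot R\|\le\max_l|\dot u_l|$. On the plane, $R_{ij}^2$ is therefore $2N$-Lipschitz in each of $u_i$ and $u_j$. A Riemann sum with polynomially many points and bits yields rationals $\omega_{ij}\ge0$ with $\Omega'_{ij}-N^{-2}\le\omega_{ij}\le\Omega'_{ij}$. A cut separates at most $N^2/4$ pairs of coordinates, so (8) follows.

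From now on each of the $s$ given pairs is a single point. We use orderings that keep its two coordinates adjacent, and add up the weights between points.

*Step 5: separated sets.* Call a pseudometric $d\le1$ on the $s$ points *spread* if $\sum_jd_{ij}\ge s/3$ for all $i$. Put $\gamma=1/(6\lceil\log_2s\rceil+6)$. For spread $d$, we find sets $A_0,B_0$, each of size at least $s/6$, at distance at least $\gamma$.

Repeatedly pick a remaining point. Take the least integer $a\ge0$ such that its ball of radius $(a+1)\gamma$ contains at most twice as many remaining points as its ball of radius $a\gamma$. Then $a\le\log_2s$. Keep the remaining points of the smaller ball as a *core*, and delete the larger ball. The cores are at mutual distance at least $\gamma$ and contain at least $s/2$ points in total.

Spreading implies that a ball of radius $1/6$ has at most $4s/5$ points. If some core has at least $s/6$ points, take that core and the complement of the concentric ball of radius $1/6$. Otherwise, take a union of cores of size in $[s/6,s/3)$ and the union of the other cores.

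*Step 6: rounding.* For an integer $\tau\ge1$, let $\mathcal P_\tau$ be the polytope of spread pseudometrics satisfying

$$\sum_{i<j}\omega_{ij}d_{ij}\le\beta\tau\tag{12}$$

for the weights $\omega$ of every ordering. If $\tau\ge f^*$, then (8) shows that $\mathcal P_\tau$ contains the cut metric of an optimal split.

Given $d$, first check the explicit inequalities defining a spread pseudometric, and return one if it is violated. Otherwise put $x_i=\min\{1,d(i,A_0)/\gamma\}$, order the points by $x$, and compute $\omega$. If (12) fails, return it as a separating inequality.

If (12) holds, consider the prefixes $\{i:x_i\le a\}$ for $a\in[0,1)$. Each contains $A_0$ and avoids $B_0$. Their average weight is $\sum_{i<j}\omega_{ij}|x_i-x_j|\le\beta\tau/\gamma$. We stop and output the lightest one, which has $f\le1+\beta\tau/\gamma$.

Given a separation oracle for inequalities of polynomial bit length, the ellipsoid method finds a point of the polytope or certifies emptiness in polynomial time (Grötschel et al., 1988). Run it with the above procedure for $\tau=1,2,\dots$, and apply the procedure also to any point it returns. It must stop with a split for some $\tau\le f^*+1$. Since $f^*\le N\log\kappa'$, the total time is polynomial. ∎

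### A.4 Proof of Lemma 5: Properties of FindSplit

For $t\ge1$ we have $\log(1+t\sigma^2)\le t\log(1+\sigma^2)$. The split defining $e(K)$ therefore has $\phi_t\le k\log(1+t\kappa)+td$. Since $\log t=O(\Lambda)$, Lemmas 3 and 4 give, for large enough $C_0$,

$$\phi_t(A_t)\le\alpha(b+td).\tag{13}$$

If $t$ is accepted, at most $r$ indices have $t\sigma_j^2>1$. Using $x\le\log_2(1+x)$ on $[0,1]$, we obtain

$$\sigma_{r+1}^2\le1/t,\qquad\sum_{j>r}\sigma_j^2\le r/t.\tag{14}$$

Suppose that $d\le b/2$. The largest power of two not exceeding $b/d$ is tried. It is accepted, because $2\alpha b\le r\log2$. The selected $t$ is thus at least $b/(2d)$, and (14) proves both claims.

Suppose that $d>b/2$. If some $t$ is accepted, then (14) bounds the sum in (i) by $r/2\le3\alpha d$. Otherwise, (13) with $t=2$ bounds it by $4\alpha d$. ∎

### A.5 Proof of Theorem 6: Approximation Guarantee and Computational Complexity of RS

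RS calls $\mathsf{FindSplit}$ $m-1$ times, always on conditional covariances of $\Sigma$. Its running time is therefore polynomial.

*Error of one split.* Let $\widehat\Sigma^S$ be obtained from $\Sigma^S$ by replacing its regression matrix with $\widehat G_S$, keeping $\Sigma^A$ and $\Sigma^B$. After whitening by $\widehat\Sigma^S$, the matrix $\Sigma^S$ has the form $TT^{\mathsf T}$. Here $T=\left(\begin{smallmatrix}I&0\\ \Psi'&I\end{smallmatrix}\right)$, and $\Psi'$ is the discarded part of $\Psi$.

Each discarded singular value contributes a $2\times2$ block with determinant $1$ and trace $2+\sigma_j^2$. Its eigenvalues are $e^{\pm x_j}$, where $x_j=2\operatorname{arsinh}(\sigma_j/2)\le\min\{\sigma_j,2\theta_j\}$. Hence

$$\delta(\Sigma^S,\widehat\Sigma^S)^2\le\sum_{j>r}\min\{2\sigma_j^2,8\theta_j^2\},\qquad\delta_\infty(\Sigma^S,\widehat\Sigma^S)\le\sigma_{r+1}.\tag{15}$$

Differentiation and $\tanh\theta\ge\theta/(1+\theta)$ show that $2\log\cosh\theta\ge\theta^2/(1+\theta)$. Also $\theta_j\le\Lambda$ by (3). Thus $\theta_j^2\le2\Lambda\log(1+\sigma_j^2)$. With $d_S=e(\Sigma^S)+\varepsilon^2/m$, Lemma 5(i) gives

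$$\delta(\Sigma^S,\widehat\Sigma^S)^2\le96\alpha\Lambda d_S.$$

*Total error.* Let

$$Q_\ell=(E_1\cdots E_\ell)\operatorname{diag}(\Sigma^S)(E_1\cdots E_\ell)^{\mathsf T},$$

where $S$ ranges over the parts after round $\ell$. Then $Q_0=\Sigma$ and $Q_h=\widehat Q$. The matrix $Q_{\ell+1}$ is obtained from this expression by replacing each non-singleton block $\Sigma^S$ with $\widehat\Sigma^S$. Invariance of $\delta$ and Proposition 2 give

$$\delta(Q_\ell,Q_{\ell+1})^2=\sum_S\delta(\Sigma^S,\widehat\Sigma^S)^2\le96\alpha\Lambda\big(\delta(p,q)^2+\varepsilon^2\big).\tag{16}$$

The triangle inequality over $h\le4\Lambda$ rounds proves the bound for $\delta$. The bound for total variation follows from (1).

*Ranks.* Fix a node $S$ of the tree of splits, and let $\Pi$ be the projection onto its coordinates. The matrix $E_\ell^{-1}$ is the identity minus the blocks $\widehat G_{S'}$ of round $\ell$. Such a block commutes with $\Pi$ unless $S'$ strictly contains $S$. In that case $S$ lies within one side of the split, and the commutator has rank at most $r$. There is at most one such $S'$ per round.

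The rank of a commutator with $\Pi$ is subadditive under products. Hence $J=\widehat Q^{-1}$ satisfies $\operatorname{rank}(\Pi J-J\Pi)\le2rh$. Equivalently,

$$\operatorname{rank}J_{V\setminus S,S}\le rh.\tag{17}$$

*Hidden variables.* Let $Z_S$ be the vector obtained by applying a basis of the row space of $J_{V\setminus S,S}$ to $X_S$. Under $\widehat q$, the variables $X_S$ and $X_{V\setminus S}$ are independent given $Z_S$. At an internal node $S$ with children $A,B$, place the hidden vector $H_S=(Z_A,Z_B)$. The identity

$$J_{V\setminus S,S}X_S=J_{V\setminus S,A}X_A+J_{V\setminus S,B}X_B$$

shows that $Z_S$ is a linear function of $H_S$.

Every variable in the subtree of $A$ is a function of $X_A$. Every other variable in the tree is a function of $(Z_A,X_{V\setminus A})$. The subtree is therefore independent of all other variables given $Z_A$, and hence also given $H_S$. The same holds for $B$, so the branches at $S$ are independent given $H_S$. The width is at most $2rh=O(k\Lambda^6)$. ∎

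### A.6 Proof of Proposition 7: Necessity of a Larger Width

Given a graph on $m$ vertices, with $m$ large, let $Z$ be symmetric with independent uniform $[-1,1]$ entries on its edges and zeros elsewhere. Put $J=I+Z/(2m)$.

A matching of size $n$, with its edges oriented, determines an $n\times n$ minor of $Z$ with the matching on its diagonal. This minor is affine in its last diagonal entry, and the slope is the preceding minor. By induction, $\mathbb E|\det|^{-1/2}\le2^n$. There are at most $m^{2n}$ such minors. By Markov's inequality, with probability $1-o(1)$ all of them exceed $m^{-8n}$ in absolute value, for all $n$.

Round $J$ to $O(\log m)$ bits and run the algorithm on its inverse for each $k$. Among the outputs within $\delta$-distance $m^{-20}$, keep one of least width $w$. Then $w=O(\text{treewidth}+1)$, and its precision matrix is within $O(m^{-20})$ of $J$ in operator norm.

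For any $S\subseteq V$ with $|S|\ge2$, Step 1 of Appendix A.1 gives a split $(A,B)$ of $V$ that is $\frac13$-balanced on $S$ and has rank at most $w$ in the output covariance. Inversion preserves this rank. The $(w+1)$st singular value of $Z_{AB}$ is thus at most $m^{-18}$. Since $\|Z\|\le m$, every minor of $Z_{AB}$ of size $n=2w+2$ is smaller than $m^{-8n}$.

No matching of that size crosses the split. By König's theorem, at most $2w+1$ vertices separate its sides. A graph in which every vertex set has such a balanced separator has treewidth $O(w)$ (Robertson and Seymour, 1986). ∎

### A.7 Proof of Theorem 8: Guarantees in KL-Divergence

By Proposition 2, in every round $\sum_Sd_S\le2D_k+\varepsilon^2$.

(i) Here $d_S\le3k\le b/2$, so Lemma 5(ii) applies and $\sigma_{r+1}\le\sqrt6/\Lambda$. Use (15), the equality in (16), and the triangle inequalities for both metrics. This gives

$$\delta_\infty(p,\widehat q)\le h\sqrt6/\Lambda<10,\qquad\delta(p,\widehat q)^2\le12\alpha h^2(2D_k+\varepsilon^2).$$

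When $\delta_\infty\le10$ we have $D\le C\delta^2$, which proves the claim.

(ii) Order the variables as in the final partition, and let $\Sigma=LL^{\mathsf T}$ be the Cholesky factorization. Its diagonal blocks satisfy $L_SL_S^{\mathsf T}=\Sigma^S$. For the split $(A,B)$ of $S$, the $(B,A)$ block of $L^{-1}$ is $-L_B^{-1}G_S$, where $G_S$ is the regression matrix. Form $M$ by replacing every such block with $-L_B^{-1}\widehat G_S$, and let $\widetilde q$ have precision matrix $M^{\mathsf T}M$.

The commutator argument again gives (17), and hence the bound on the width.

The matrix $ML$ is lower triangular with unit diagonal. The singular values of $L_B^{-1}(G_S-\widehat G_S)L_A$ are the discarded $\sigma_j$, and $\|L_A^{-1}\|\le1$. Therefore

$$D(p\|\widetilde q)=\frac12\|(M-L^{-1})L\|_F^2\le\frac\kappa2\sum_S\sum_{j>r}\sigma_j^2,$$

where $S$ ranges over all internal nodes. By (3), $\sigma_j^2\le\kappa\log(1+\sigma_j^2)$. Lemma 5(i) now bounds the divergence by $3\kappa^2\alpha h(2D_k+\varepsilon^2)$. ∎

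### A.8 Proof of Theorem 9: Hardness of Maximum Likelihood

Suppose that the algorithm exists. By repeating it and keeping the best output of admissible width, we may assume that it succeeds with probability $1-o(1)$. We construct a test for (PDS).

*The test.* Given a graph $\mathcal G$, let $M=\lceil\nu^{3/2}/k\rceil$. Add $M-1$ independent patches, and let $\mathcal H$ be the resulting simple graph. The observed variables are indexed by its $m\le\nu^2$ edges, in lexicographic order:

$$X_{\{u,v\}}=Z_u-Z_v+\xi_{uv}\qquad(u<v),$$

where the $Z$'s and $\xi$'s are independent standard Gaussians. Thus $\Sigma=I+FF^{\mathsf T}$, where $F$ is the signed incidence matrix. We may take $\kappa=\nu+1$, which is at most $m$ with probability $1-o(1)$.

Run the algorithm and root its output tree. Put $z=\lceil\nu^{0.23}\rceil$. While the remaining variables have at least $z$ endpoints in $\mathcal H$, take a lowest node $v$ whose subtree contains remaining variables with at least $z$ endpoints. Collect the remaining variables from its child subtrees, one subtree at a time, and from $v$ itself, until they have between $z$ and $2z$ endpoints. Remove them.

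This produces sets $S_1,\dots,S_n$ and a remainder $S_{n+1}$, with endpoint sets $W_j$ of size at most $2z$. Declare "planted" if some $\mathcal G[W_j]$ has a subgraph with more than ten edges per vertex. This can be checked in polynomial time (Goldberg, 1984).

*The null case.* The probability that some $s\le2z$ vertices span at least $10s$ edges of $\mathcal G$ is at most

$$\sum_{s=1}^{2z}\big(\nu\,(s\nu^{-1/2})^{10}\big)^s=o(1).$$

So the test is correct in this case. From now on $\mathcal G$ is planted, and $\mathcal H$ is the union of a background graph and $M$ independent patches. The events below hold with probability $1-o(1)$.

*The optimum is small.* Assign each edge lying in a patch to one such patch. Make each of the at most $\nu^{3/2}$ other edges a class of its own. The product of the marginals of $p$ on these classes lies in $\mathcal L_k$, since each class depends on at most $k$ of the $Z$'s. As $\det\Sigma\ge1$,

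$$D_k\le\tfrac12Mk\log\kappa+\tfrac12\nu^{3/2}\log3=\nu^{1.5+o(1)}.$$

The output $q'$ thus has width $w\le\nu^{0.22+o(1)}$ and satisfies $D(p\|q')\le\nu^{1.52+o(1)}$.

*The endpoint sets are small in total.*	Under $q'$, each $S_j$ with $j\le n$ is independent of the later sets given one node. Their cross-covariance has rank at most $w$. Apply (6) repeatedly with $B=S_j$ and rank $w$, and use (3). The mutual informations telescope, giving

$$2D(p\|q')\ge\sum_{j\le n+1}\log\det\Sigma_{S_j}-\log\det\Sigma-nw\log\kappa.$$

Here $\log\det\Sigma\le\nu\log\kappa$. Expand $\det\Sigma_{S_j}$ as a sum of principal minors of $FF^{\mathsf T}$. Each forest in $S_j$ contributes at least one. A spanning forest has at least $|W_j|/2$ edges, so $\det\Sigma_{S_j}\ge2^{|W_j|/2}$. Since $|W_j|\ge z$ for $j\le n$ and $w\log\kappa=o(z)$, we conclude that

$$\sum_j|W_j|\le\nu^{1.52+o(1)}.\tag{18}$$

*Small sets overlap few patches.* Let $U_i$ be the vertex set of patch $i$. Put $Y_i(W)=|U_i\cap W|$ if this is at least two, and $Y_i(W)=0$ otherwise. We claim that, simultaneously for all $W$ with $|W|\le2z$,

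$$\sum_iY_i(W)\le100|W|.\tag{19}$$

Fix $W$ of size $s\ge1$, and let $x=\nu^{0.03}$. Since $\Pr(|U_i\cap W|\ge a)\le(sk/\nu)^a$, we have $\mathbb Ex^{Y_i(W)}\le1+2(xsk/\nu)^2$. By independence,

$$\mathbb Ex^{\sum_iY_i(W)}\le\exp\big(2M(xsk/\nu)^2\big)\le\exp\big(s\nu^{-0.01+o(1)}\big)\le e^s.$$

So (19) fails for $W$ with probability at most $e^s\nu^{-3s}$. A union bound over $W$ proves the claim.

*The unknown patch is exposed.* Call patch $i$ *exposed* if, for some $j$, it has more than $10|U_i\cap W_j|$ edges inside $W_j$. Every patch edge lies inside some $W_j$. By (18) and (19), the unexposed patches have, counted with multiplicity, at most

$$10\sum_j\sum_iY_i(W_j)\le\nu^{1.52+o(1)}$$

edges. By a Chernoff bound, every patch has at least $k^{4/3}/4$ edges. Since $Mk^{4/3}\ge\nu^{3/2+1/15}$, only an $o(1)$ fraction of the patches are unexposed.

The algorithm sees only $\mathcal H$, which is a symmetric function of the $M$ identically distributed patches. All patches therefore have the same probability of being exposed. In particular, the patch planted in $\mathcal G$ is exposed with probability $1-o(1)$, and the test then declares "planted". This contradicts (PDS). ∎

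### A.9 Proof of Theorem 10: Sample Complexity of RS

(i) For $n$ Gaussian samples, $\mathbb E\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F^2=m(m+1)/n$. By Markov's inequality, $\delta(\Sigma,\widehat\Sigma)\le\varepsilon$ with probability at least $9/10$. The condition number of $\widehat\Sigma$ is then at most $e^2\kappa$. Apply Theorem 6 to $\widehat\Sigma$, followed by the triangle inequality and (1).

(ii) We may assume that $\eta$ is smaller than a fixed constant, since the claim is otherwise trivial. By (4), $\widehat\Sigma$ has condition number $O(\kappa)$ and $\delta(\widehat\Sigma,q)=O(\eta\log(1/\eta))$. Run RS on $\widehat\Sigma$ with $\varepsilon=\eta$. Theorem 6 gives $\delta(q,\widehat q)=O(\Lambda^3\eta\log(1/\eta))$, and (1) completes the proof. ∎

## References

- N. Ailon and M. Charikar. Fitting tree metrics: Hierarchical clustering and phylogeny. *SIAM J. Comput.*, 2011.
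- N. Amsel, T. Chen, F. D. Keles, D. Halikias, C. Musco, C. Musco, and D. Persson. Quasi-optimal hierarchically semi-separable matrix approximation. Preprint, 2025.
- A. Anandkumar, K. Chaudhuri, D. Hsu, S. Kakade, L. Song, and T. Zhang. Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283, 2011.
- N. Bansal, D. Reichman, and S. W. Umboh. LP-based robust algorithms for noisy minor-free and bounded treewidth graphs. *SODA*, 2017.
- A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities. *STOC*, 2010.
- R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.
- E. Boix-Adserà, G. Bresler, and F. Koehler. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. arXiv:2106.03969, 2021.
- M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning latent tree graphical models. *JMLR*, 2011. arXiv:1009.2722.
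- C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.
- L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians. arXiv:1810.08693, 2018.
- A. Dhawan, C. Mao, and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. Preprint, 2023.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.
- U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.*, 2008.
- A. B. Frakt and A. S. Willsky. Computationally efficient stochastic realization for internal multiscale autoregressive models. *Multidimens. Syst. Signal Process.*, 2001.
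- A. V. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- W. W. Irving and A. S. Willsky. A canonical correlations approach to multiscale stochastic realization. *IEEE Trans. Autom. Control*, 2001.
- V. Kandiros, C. Daskalakis, Y. Dagan, and D. Choo. Learning and testing latent-tree Ising models efficiently. *COLT*, 2023. arXiv:2211.13291.
- T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.
- M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. *UAI*, 2004.
- S. Oum and P. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory B*, 2006.
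- N. Robertson and P. Seymour. Graph minors II: Algorithmic aspects of tree-width. *J. Algorithms*, 1986.
- S. Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 2006.
- Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011. arXiv:0805.1071.
- Y. Wu, P. Austrin, T. Pitassi, and D. Liu. Inapproximability of treewidth, one-shot pebbling, and related layout problems. *JAIR*, 2014.
- F. Zhang and V. Y. F. Tan. Robustifying algorithms of learning latent trees with vector variables. *NeurIPS*, 2021.
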